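\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Liquid Hopfield model: a short proof of the retrieval conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
{\bf Abstract.} The liquid Hopfield model describes a mixture of $N$ components, held at a common chemical potential, whose affinities store $p$ linearly independent target compositions with $Q$ enriched components each. Its central result, due to Braz Teixeira, Carugno, Neri and Sartori, is a pair of inequalities under which up to $N-1$ retrieval states in chemical equilibrium are stable together. We give a short proof of this result. By Pythagoras' theorem, the grand potential is the mean free energy of $N$ copies of a {\it one-component} fluid, plus a convex remainder that is flat along the targets. The equilibrium equations, the inequalities, and their necessity for hypersymmetric targets are all read off from this identity. The same argument shows that the inequalities are necessary for every target set with $p>\max(Q,N-Q)$, and that in both of these cases retrieval requires cubic repulsion.
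\newline

{\bf Significance statement.} Whether a liquid can hold many prescribed compositions is a stability problem with one dimension per component. For the liquid Hopfield model we show that the known retrieval conditions concern a single curve. The enriched and the depleted density must be two points of equal slope and non-negative curvature on the free energy of a simple fluid. This explains why the conditions do not involve the number of targets, and why pairwise interactions alone cannot meet them.
\end{abstract}

\maketitle

\begin{center}
\textbf{INTRODUCTION}
\end{center}

A cell maintains many liquid condensates, each with its own composition, out of one shared pool of molecules~\cite{banani}. Theories of such mixtures have either drawn the interactions at random~\cite{sear} or optimized them numerically~\cite{jacobs,zwicker}. The {\it liquid Hopfield model} of Braz Teixeira, Carugno, Neri and Sartori~\cite{lhm} specifies them by a formula taken from associative memories~\cite{hopfield,personnaz}, and adds a cubic self-repulsion. The main result of Ref.~\cite{lhm} is a stability criterion for the states that retrieve the stored targets. The criterion is sufficient for arbitrary linearly independent targets of equal size, is necessary for certain target sets, and cannot be met without the cubic term. It is also an input to later work on phase separation in the canonical ensemble~\cite{marcato}.

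The derivation in Ref.~\cite{lhm}, which is the only one we know of, consists of several separate calculations. The Hessian is diagonalized in the homogeneous state and bounded term by term in the retrieval states. Sharpness of the bound is shown with the group structure of Hadamard matrices, and again with a second construction for $N-1$ targets that each contain half of the components. The need for cubic repulsion is deduced from a self-consistency equation for targets of that size, and from a Lambert-function solution in the sparse limit. Two questions arise: do these calculations have a common source, and can the self-consistency equations be avoided?

Here we answer both with one identity for the grand potential. It splits off a convex remainder and leaves $N$ copies of a one-component fluid. Its first derivative gives the equilibrium conditions. Its second derivative gives the criterion together with its cases of equality. No self-consistency equation has to be solved, because the conditions are linear in the model parameters. The proof covers all sparsities at once and uses no result of Ref.~\cite{lhm}.

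We begin with the model and the statement of the theorem. We then derive the identity and prove the theorem in three short steps. Two further consequences follow, on global stability and on localization, and we close with a comparison to earlier work. {\it Materials and Methods} rewrites our formulas in the variables of Ref.~\cite{lhm}. The proof of the theorem does not use the Supplementary Information (SI).

\vspace{.1in}

\begin{center}
\textbf{RESULTS}
\end{center}

{\bf The mixture and its targets.} A state is a vector of densities $\rho_1,\dots,\rho_N>0$ with total density $\rho=\sum_i\rho_i<1$. In units of $k_{\rm B}T$, its grand potential is
\begin{equation}\label{eq:omega}
\omega=-\frac{v_2}{2}\sum_{i,j}J_{ij}\rho_i\rho_j+\frac{v_3N^2}{6}\sum_i\rho_i^3+\sum_i\rho_i\log\rho_i+(1-\rho)\log(1-\rho)-\mu^{\rm res}\rho ,
\end{equation}
where $v_2>0$ and $v_3\ge0$. We write $\mu_N=\mu^{\rm res}+\log N$. As in Ref.~\cite{lhm}, a state is in {\it chemical equilibrium} if all $\partial\omega/\partial\rho_i$ vanish. It is {\it mechanically stable} if the smallest eigenvalue $\lambda_{\min}$ of $H_{ij}=\partial^2\omega/\partial\rho_i\partial\rho_j$ is non-negative, and {\it metastable} if it has both properties.

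The targets are $p\ge1$ vectors $\xi^\alpha\in\{0,1\}^N$, each with $Q$ entries equal to one, where $0<Q<N$. Put $q=Q/N$, $n=\sqrt{q(1-q)}$ and $\gamma_i^\alpha=(\xi_i^\alpha-q)/n$. Throughout, the $\gamma^\alpha$ are linearly independent and $V$ is their span. With $c_{\alpha\beta}=\gamma^\alpha\cdot\gamma^\beta/N$, the affinity matrix is
\begin{equation}\label{eq:J}
J_{ij}=\sum_{\alpha,\beta}\gamma_i^\alpha\,(c^{-1})_{\alpha\beta}\,\gamma_j^\beta=NP_{ij},
\end{equation}
where $P$ is the orthogonal projector onto $V$. Vectors in $V$ have zero sum, so $p\le N-1$. The value $p=N-1$ occurs for every $Q$, since each difference $e_i-e_j$ of coordinate vectors is a difference of two possible targets.

We use the rescaled densities $x_i=N\rho_i$. The {\it two-level states} of target $\alpha$ are $x_i=\rho(1+a\gamma_i^\alpha)$, that is,
\begin{equation}\label{eq:levels}
x_i=\begin{cases}x_+=\rho\,[1+a(1-q)/n]&\text{if }\xi^\alpha_i=1,\\ x_-=\rho\,[1-aq/n]&\text{if }\xi^\alpha_i=0.\end{cases}
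\end{equation}
The levels $x_\pm$ can be any positive numbers with $\rho=qx_++(1-q)x_-<1$. The state is {\it homogeneous} if the overlap $a$ is zero. Otherwise it is a {\it retrieval state}, a term that here includes the mirror states with $a<0$.

The {\it hypersymmetric} target sets of Ref.~\cite{lhm} consist of non-constant columns $\gamma^\alpha\in\{\pm1\}^N$ of a Sylvester--Hadamard matrix, chosen so that each is the entrywise product of two others. We call a target set {\it saturated} if it is hypersymmetric or if $p>\max(Q,N-Q)$. The second case includes all sets with $p=N-1$ and $2\le Q\le N-2$.
\newline

{\bf Retrieval theorem.} The statement involves only the function
\begin{equation}\label{eq:g}
g(t)=t\log t-t-\frac{v_2}{2}t^2+\frac{v_3}{6}t^3,\qquad
g'(t)=\log t-v_2t+\frac{v_3}{2}t^2,\qquad
g''(t)=\frac1t-v_2+v_3t ,
\end{equation}
which is the free energy of a one-component fluid up to the third virial term.

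\medskip
\noindent{\it For every target set and every two-level state \eqref{eq:levels}, the following hold.}
\begin{enumerate}
\item[(a)] {\it The state is in chemical equilibrium if and only if}
\begin{equation}\label{eq:slope}
g'(x_+)=g'(x_-)=\mu_N+\log(1-\rho)-v_2\rho .
\end{equation}
\item[(b)] {\it The Hessian satisfies $\lambda_{\min}\ge N\min\{g''(x_+),g''(x_-)\}$. The state is therefore mechanically stable if}
\begin{equation}\label{eq:crit}
g''(x_+)\ge0\quad\text{and}\quad g''(x_-)\ge0 .
\end{equation}
\item[(c)] {\it If the state is homogeneous or the target set is saturated, the bound in {\rm (b)} is an equality, so that \eqref{eq:crit} is also necessary.}
\item[(d)] {\it Fix levels $x_+\neq x_-$ and $v_3\ge0$. Exactly one pair $(v_2,\mu_N)$ satisfies \eqref{eq:slope}. For this pair and for $x_+>x_-$, condition \eqref{eq:crit} is equivalent to}
\begin{equation}\label{eq:window}
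\kappa-\frac1{x_+}\;\le\;\frac{v_3}{2}(x_+-x_-)\;\le\;\frac1{x_-}-\kappa,
\qquad \kappa=\frac{\log(x_+/x_-)}{x_+-x_-}.
\end{equation}
{\it For $x_+<x_-$ the two labels are exchanged. The values of $v_3$ allowed by \eqref{eq:window} form an interval of positive length that excludes $v_3=0$.}
\end{enumerate}

Conditions \eqref{eq:slope} and \eqref{eq:crit} depend on $N$ and on the targets only through $q$. Hence suitable parameters make all $p\le N-1$ retrieval states metastable together, for any $N$ and $Q$. At $v_3=0$, in contrast, a saturated target set has no metastable retrieval state.
\newline

{\bf Reduction to a one-component fluid.} Let $\av{\cdot}$ denote the average over components, so that $\av{x}=\rho$. Let $E$ be the orthogonal projector onto the constant vectors, $E_{ij}=1/N$. Constants are orthogonal to $V$, so $R=I-E-P$ is also an orthogonal projector. By Pythagoras' theorem,
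\[
\sum_{i,j}J_{ij}\rho_i\rho_j=\av{(Px)^2}=\av{x^2}-\rho^2-\av{(Rx)^2}.
\]
Inserting this in Eq.~\eqref{eq:omega} gives, for every state,
\begin{equation}\label{eq:id}
\boxed{\;\omega=\av{g(x)}+h(\rho)+\frac{v_2}{2}\av{(Rx)^2}\;}
\end{equation}
with $h(\rho)=(1-\rho)\log(1-\rho)+\rho+v_2\rho^2/2-\mu_N\rho$. Note that $h''=v_2+1/(1-\rho)>0$. The first two derivatives of Eq.~\eqref{eq:id} are
\begin{align}
\partial\omega/\partial\rho_i&=g'(x_i)+h'(\rho)+v_2(Rx)_i,\label{eq:grad}\\
H/N&={\rm diag}\big(g''(x_i)\big)+\big[\,h''(\rho)E+v_2R\,\big].\label{eq:hess}
\end{align}

{\bf Chemical equilibrium.} A two-level state is a constant vector plus a vector of $V$, so $Rx=0$. Equation~\eqref{eq:grad} then vanishes for all $i$ exactly when $g'(x_\pm)=-h'(\rho)$. This proves (a).
\newline

{\bf Mechanical stability.} The bracket in Eq.~\eqref{eq:hess} is positive semi-definite, which proves (b).

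The bracket also annihilates $V$. A non-zero vector of $V$ supported on the components of one level $x_\pm$ is therefore an eigenvector of $H$ with eigenvalue $Ng''(x_\pm)$. Such a vector exists for each level in all the cases of (c):
\begin{itemize}
\item If the state is homogeneous, any non-zero vector of $V$ will do.
\item If $p>\max(Q,N-Q)$, vanishing on the other level imposes fewer than $p=\dim V$ linear conditions.
\item If the set is hypersymmetric, write $\gamma^\alpha=\gamma^\beta\gamma^\delta$ entrywise and take $\gamma^\beta\pm\gamma^\delta=\gamma^\beta(1\pm\gamma^\alpha)$.
\end{itemize}
This proves (c).
\newline

{\bf Role of the cubic repulsion.} Let $x_+>x_-$, the other case being symmetric. The first equality in Eq.~\eqref{eq:slope} says that $v_2=\kappa+v_3(x_++x_-)/2$, which is positive, and the second then fixes $\mu_N$. With this value of $v_2$,
\[
g''(x_\pm)=\frac1{x_\pm}-\kappa\pm\frac{v_3}{2}(x_+-x_-),
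\]
so \eqref{eq:crit} becomes \eqref{eq:window}. Now $\kappa$ is the mean of $1/t$ over $[x_-,x_+]$. Since $1/t$ is strictly decreasing and strictly convex,
\[
\frac1{x_+}<\kappa<\frac12\Big(\frac1{x_+}+\frac1{x_-}\Big).
\]
Thus the left end of \eqref{eq:window} is positive and lies below the right end. This proves (d) and completes the proof of the theorem. \hfill$\square$
\newline

{\bf Global stability.} In part (d) the chemical potential is adjusted to the levels. It can also be prescribed, provided that the repulsion is strong enough. {\it For every $q$, every $\mu_N$ and every}
\begin{equation}\label{eq:strong}
v_3>\big(1+e^{1/2-\mu_N}\big)^2 ,
\end{equation}
{\it there are $v_2>0$ and levels $x_+>x_-$ such that, for every target set of sparsity $q$, all $p$ retrieval states are global minima of $\omega$.} The levels are the contact points of a common tangent of $g$. The proof is in Sec.~\ref{si:global} of the SI.
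\newline

{\bf Localization.} The dimension count used for (c) applies to arbitrary states. {\it In a mechanically stable state, at most $N-p$ components have $g''(x_i)<0$.} Otherwise fewer than $p$ components remain, some non-zero $y\in V$ vanishes on all of them, and Eq.~\eqref{eq:hess} gives $y\cdot Hy<0$.

For $v_3=0$, this means that at most $N-p$ densities $\rho_i$ exceed $1/(Nv_2)$. If in addition $p=N-1$, all components but one have a combined density below $1/v_2$. The zero-temperature localization results of Ref.~\cite{lhm} are treated in Sec.~\ref{si:zero} of the SI.

\vspace{.1in}

\begin{center}
\textbf{DISCUSSION}
\end{center}

{\bf Summary.} Equation~\eqref{eq:id} separates the thermodynamics of the model, which lies in $g$ and $h$, from the targets, which enter only through $R$. The retrieval conditions ask for two points of equal slope and non-negative curvature on the graph of $g$. Without cubic repulsion, $g$ has a single convex branch, $t\le1/v_2$, on which the slope increases strictly, so no such pair exists. The cubic term supplies a second convex branch for the enriched components.
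\newline

{\bf Relationship to previous work.} The model, parts (a) and (b), and the discovery that cubic repulsion is needed are due to Ref.~\cite{lhm}. So is part (c) for homogeneous states, for hypersymmetric targets, and for $p=N-1$ with $q=1/2$. Our bound (b) rests on the same fact as the original one, namely that $J/N$ is a projector, and the vectors $\gamma^\beta\pm\gamma^\delta$ are taken from that work. The simplification is that Eq.~\eqref{eq:id} displays the equilibrium conditions, the bound and the reason for equality together, as the following table shows.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Calculation in the SI of Ref.~\cite{lhm} & Replaced here by\\
\hline
Substitution of the ansatz (Sec.~III) & $Rx=0$\\
Four estimates and a case distinction (Sec.~V) & the bracket in Eq.~\eqref{eq:hess} is non-negative\\
Diagonalization in the homogeneous state (Sec.~IV) & the case $x_+=x_-$\\
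Counting in the Hadamard group for $p>N/2$ (Sec.~I) & a dimension count\\
Auxiliary sign vectors for $p=N-1$ (Sec.~VI) & the same dimension count\\
Lambert-function analysis of $v_3=0$, $q\to0$ (Sec.~VIII) & $\kappa>1/x_+$\\
\hline
\end{tabular}
\end{center}

The shorter argument also gives more. It proves equality for all target sets with $p>\max(Q,N-Q)$, whereas for $q\ne1/2$ equality at large $p$ was a numerical observation in Ref.~\cite{lhm}. It also gives the closed form \eqref{eq:window} and proves the existence of globally stable retrieval states, which had been found numerically.

The ingredients are classical. Equation~\eqref{eq:J} is the projection rule of Personnaz, Guyon and Dreyfus~\cite{personnaz}. For binary neurons, Kanter and Sompolinsky~\cite{kanter} wrote its energy as the squared distance to the span of the patterns. Equation~\eqref{eq:id} adapts their idea to continuous densities, for which the term $\av{x^2}$ is no longer constant and is absorbed into $g$. Conditions of equal slope, and the rule that at most one element can lie in the spinodal region, are familiar from systems of bistable elements under one constraint~\cite{puglisi,dreyer}. These systems are the analogue of our case $p=N-1$. The dimension count is the one behind the Courant--Fischer theorem~\cite{horn}, and the common tangent is Maxwell's construction.
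\newline

{\bf Robustness of the argument.} The proofs of (a)--(c) use only that $g$ and $h$ are smooth and that $h$ is convex. With $-h'(\rho)$ on the right of Eq.~\eqref{eq:slope}, they therefore apply to any smooth self-interaction shared by all components, and to any smooth convex repulsion in the total density. On the other hand, the impossibility of retrieval at $v_3=0$ does need a hypothesis on the targets, since a single target can be stable without cubic repulsion (Sec.~\ref{si:single} of the SI).
\newline

{\bf Perspective.} Our argument concerns stability and does not address the basins of attraction, which were measured numerically in Ref.~\cite{lhm}. Equation~\eqref{eq:id} may help with this problem, because $\av{(Rx)^2}$ is its only term that distinguishes a retrieval state from a permutation of its densities. This term decreases as targets are added and vanishes at $p=N-1$.

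\vspace{.1in}

\begin{center}
\textbf{MATERIALS AND METHODS}
\end{center}

{\bf Equilibrium conditions in terms of density and overlap.} We check that Eq.~\eqref{eq:slope} is the condition given in Ref.~\cite{lhm}. By Eq.~\eqref{eq:levels}, $x_+-x_-=\rho a/n$, $x_++x_-=\rho[2+a(1-2q)/n]$ and $\av{x^2}=\rho^2(1+a^2)$. The equality $g'(x_+)=g'(x_-)$ thus reads $x_+/x_-=e^w$, or equivalently
\[
a=n\,\frac{e^w-1}{1-q+qe^w},\qquad\text{where}\quad
w=\frac1n\Big[v_2\rho a-\frac{v_3\rho^2}{2}\Big(2a+a^2\,\frac{1-2q}{n}\Big)\Big].
\]
Given this, the other equality is equivalent to $\av{g'(x)}=\mu_N+\log(1-\rho)-v_2\rho$, which is
\[
\log\frac{1-\rho}{\rho}=-\mu_N+\frac{v_3\rho^2}{2}(1+a^2)+q\log\Big(1+a\frac{1-q}{n}\Big)+(1-q)\log\Big(1-a\frac qn\Big).
\]
These are Eqs.~(20) and (21) of Ref.~\cite{lhm}. They contain its Eq.~(9) for $a=0$, and its Eqs.~(12) and (13) for $q=1/2$.
\newline

{\bf Stability conditions in terms of density and overlap.} The constants $c_1$ and $c_2$ of Ref.~\cite{lhm} are $c_1=v_3x_-+1/x_-$ and $c_2=-v_3(x_+-x_-)+1/x_--1/x_+$. The two lower bounds for $\lambda_{\min}/N$ found there are hence
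\[
-v_2+c_1=g''(x_-),\qquad -v_2+c_1-c_2=g''(x_+),
\]
and the sign of $c_2$ selects the smaller one, as in (b). For $q=1/2$ the levels are $x_\pm=\rho(1\pm a)$, and \eqref{eq:crit} becomes
\[
\rho(1\pm a)\big[v_2-v_3\rho(1\pm a)\big]\le1 .
\]
These are Eqs.~(14) and (15) of Ref.~\cite{lhm}. For $a=0$ and any $q$ we obtain its Eq.~(10), $\rho(v_2-v_3\rho)\le1$.
\newline

{\bf Sparse targets.} Reference~\cite{lhm} also considers conditions \eqref{eq:slope} and \eqref{eq:crit} in the limit $q\to0$ at fixed $\hat a=a/\sqrt q$. The levels are then $x_-=\rho$ and $x_+=\rho(1+\hat a)$. The proof of (d) does not involve $q$, so the limiting conditions also require $v_3>0$ whenever $\hat a\ne0$.

\clearpage

\begin{center}
{\Large\bf Supplementary Information}
\end{center}

\section{Retrieval states as global minima}
\label{si:global}

We prove the statement on global stability under the assumption \eqref{eq:strong}. For $0<b<1$, set
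\[
x_\pm=m(1\pm b),\qquad m=\sqrt{\frac{3(\operatorname{artanh}b-b)}{v_3b^3}},\qquad v_2=\frac{\operatorname{artanh}b}{mb}+v_3m .
\]
This choice of $v_2$ gives $g'(x_+)=g'(x_-)$, and this choice of $m$ gives
\[
g(x_+)-g(x_-)-(x_+-x_-)\frac{g'(x_+)+g'(x_-)}{2}=2m(\operatorname{artanh}b-b)-\frac23v_3m^3b^3=0 .
\]
Hence one affine function $\ell$ is tangent to $g$ at both levels. We now use the remainder formula of Hermite interpolation~\cite{stoer}: if $\varphi\in C^4(0,\infty)$ and both $\varphi$ and $\varphi'$ vanish at two distinct points $x_\pm$, then for each $t>0$ there is $\eta>0$ with $\varphi(t)=\varphi''''(\eta)(t-x_-)^2(t-x_+)^2/24$. For $\varphi=g-\ell$ we have $\varphi''''(\eta)=2/\eta^3>0$, so $g\ge\ell$ everywhere.

Next we choose $b$. We have $m\to v_3^{-1/2}<1$ as $b\to0$, and $m\to\infty$ as $b\to1$. The total density $\rho_*=m[1+(2q-1)b]\ge m\min(1,2q)$ therefore starts below one and first reaches one at some $b_1\in(0,1)$. On $(0,b_1)$, the chemical potential required by Eq.~\eqref{eq:slope} is the continuous function
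\[
\mu(b)=g'(x_+)+v_2\rho_*-\log(1-\rho_*).
\]
It tends to $+\infty$ as $b\to b_1$. As $b\to0$ it tends to $\frac12-\log(\sqrt{v_3}-1)$, which is less than $\mu_N$ by \eqref{eq:strong}. So $\mu(b)=\mu_N$ for some $b$, which we fix. This choice depends only on $q$, $\mu_N$ and $v_3$.

Since $\ell$ is affine, Eq.~\eqref{eq:id} can be written as
\[
\omega=\av{(g-\ell)(x)}+(h+\ell)(\rho)+\frac{v_2}{2}\av{(Rx)^2}.
\]
The first and last terms are non-negative and vanish in every retrieval state with levels $x_\pm$. The middle term is convex in $\rho$, and its derivative at $\rho_*$ is $h'(\rho_*)+g'(x_+)=0$. Each of the $p$ retrieval states thus minimizes all three terms.

\section{Ground states at zero temperature}
\label{si:zero}

The zero-temperature problem of Ref.~\cite{lhm}, with $v_3=\mu^{\rm res}=0$, is to maximize $\sum_{i,j}J_{ij}\rho_i\rho_j$ subject to $\rho_i\ge0$ and $\rho\le1$. Let $J$ be any non-zero positive semi-definite matrix, and put $d_{ij}=(e_i-e_j)\cdot J(e_i-e_j)\ge0$. Then
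\[
\sum_{i,j}J_{ij}\rho_i\rho_j=\rho\sum_iJ_{ii}\rho_i-\frac12\sum_{i,j}d_{ij}\rho_i\rho_j\le\max_kJ_{kk}.
\]
Equality holds exactly when $\rho=1$, every component present has maximal $J_{ii}$, and $d_{ij}=0$ for any two components present. Each corner $\rho_i=\delta_{ik}$ with maximal $J_{kk}$ is therefore a ground state. For hypersymmetric targets $J_{kk}=p$, so all corners are ground states.

There are no other ground states if $d_{ij}>0$ for all $i\ne j$, as is the case when $J$ is positive definite. For $J=NP$, we have $d_{ij}=0$ exactly when $i$ and $j$ are {\it twins}, meaning that they belong to the same targets. Suppose that the targets are drawn independently and uniformly with $q=1/2$, and that $P$ projects onto the span of the $\gamma^\alpha$. Two given components agree on one target with probability $(N/2-1)/(N-1)<1/2$. A given component thus has a twin with probability below $N2^{-p}$. This is the scale $p\sim\log_2N$ found in Ref.~\cite{lhm} by examining one corner. For all corners at once, the probability that any twins exist is below $N^22^{-p-1}$, which tends to zero when $p-2\log_2N\to\infty$.

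\section{A single target without cubic repulsion}
\label{si:single}

Let $p=1$, $q=1/2$, $v_3=0$ and $v_2>1+e^{-\mu_N}$. The function $\omega$ extends continuously to the closed simplex. Its minimum lies in the interior, because the entropic terms have slope $-\infty$ when one moves inward from the boundary. At the minimum, differentiating Eq.~\eqref{eq:omega} gives
\[
\log x_i=v_2(Px)_i+\log(1-\rho)+\mu_N .
\]
Since $Px$ is a multiple of $\gamma^1$, the minimizer is a two-level state. The only homogeneous equilibrium has $\rho=1/(1+e^{-\mu_N})$, so $g''(\rho)<0$, and it is unstable by (c). The minimizer is therefore a retrieval state. By Eq.~\eqref{eq:id}, exchanging the two levels leaves $\omega$ unchanged when $q=1/2$, so we may take $a>0$.

\end{document}
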